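# Dynamic Optimization for Renewal Systems with Logarithmically Many Policy Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a time average penalty, subject to $L$ time average constraints, in a system that operates over renewal frames of policy-dependent length. Neely's drift-plus-penalty ratio algorithm reaches accuracy $\epsilon$ after $O(\epsilon^{-3})$ frames, and it solves an optimization over the policy space on each of them. We develop an algorithm that solves only $O(L\log(1/\epsilon))$ such problems in expectation and reaches accuracy $\epsilon$ after $O(L\epsilon^{-2}\log(1/\epsilon))$ frames. Its limiting time averages are exactly optimal. The frames spent on learning count in the averages, and no Slater condition is assumed. Second moments can be replaced by uniform integrability with no increase in the number of optimizations. Ratio minimization can also be replaced by minimization of an ordinary expectation. Converse results show that the number of optimizations has the best possible order, as does the convergence time for fixed $L$. With this few optimizations, the factor $L$ in the convergence time is necessary up to logarithms.

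## I. Introduction

Consider a controller that processes an endless sequence of tasks. For each task it selects a *policy*, which determines the distribution of the task duration and of a vector of penalties. The goal is to minimize one penalty per unit time while holding $L$ others below given levels. A policy can be a complicated object, such as a rule for steering a Markov chain until it next visits a recurrent state. The expensive operation is then the search over policies. Running a policy that has already been found is cheap.

This problem was formulated by Neely [1]. Theorem 1 of [1] assumes bounded second moments and a routine that approximately minimizes a weighted ratio of expectations. The routine is called on every frame, with virtual queues as weights. The theorem shows that all constraints are met in the limit and that the objective is within $O(1/V)$ of optimal, where $V$ is a parameter. The constraint violation after $R$ frames is $O(\sqrt{V/R})$. Thus accuracy $\epsilon$ is guaranteed after $O(\epsilon^{-3})$ frames and equally many calls.

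The current paper strengthens that theorem in the same model and with the same routine. The number of calls falls to $O(L\log(1/\epsilon))$, the convergence time falls to $O(L\epsilon^{-2}\log(1/\epsilon))$, the limiting optimality gap disappears, and the moment assumption is weakened.

The difficulty is that the routine returns a policy but not its mean penalties. These must be learned by running the policy, and a poor policy damages the time averages while it is measured. A cutting plane method that measures each policy for about $\epsilon^{-2}$ frames can need about $\epsilon^{-3}$ further frames to dilute this damage. We instead *cancel* the damage by running the same policies again in suitable proportions. A potential function that accounts for this future option determines which policies to request and how long to measure them.

Later work on renewal systems has concentrated on convergence time when task parameters are observed but have an unknown distribution. Work in [2] obtains the optimal time $\Theta(\epsilon^{-2})$ without constraints. Work in [3] obtains $O(\epsilon^{-2})$ with constraints, assuming bounded penalties and a Slater condition, and [4] treats concave utilities. The algorithms of [3], [4] also adapt to changing distributions, which ours does not. For online convex optimization with stochastic constraints, [5] obtains square root rates up to a logarithm without a Slater condition. All of these methods update their weights on every step, so with an abstract policy space they would make at least of order $\epsilon^{-2}$ calls.

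Logarithmic call counts are familiar in offline optimization. Cutting plane methods and the recovery of primal solutions are treated in [6], [7], and are applied to constrained Markov decision problems under a Slater condition in [8]. Noisy cutting plane methods are studied in [9], which also asks whether their extra dimension factor in the sample size can be avoided. Those works judge only a final output. Online algorithms with few oracle calls, but without time average constraints, appear in [10], [11].

Several of our tools are borrowed. Querying the mean of a log-concave density that is updated by soft cuts is the method of [12], and is the closest precursor of our policy selection rule. The volume argument in Lemma 4 is as in [13], and truncation is a standard treatment of heavy tails [14]. Our converse on calls adapts the constructions of [6], [15]. The new ingredients are the repair phase with its asymmetric potential, the tolerance term that replaces a Slater condition, and the treatment of the unknown optimal ratio in Section IV.

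## II. Renewal System Model

On each frame $r\in\{0,1,2,\ldots\}$ the controller selects a policy $\pi[r]$ from an abstract set $\mathcal P$. It then observes a frame size $T[r]$ and penalties $y_0[r],\ldots,y_L[r]$, where $L\ge1$. Given $\pi[r]=\pi$, these are independent of the past and have a distribution that depends only on $\pi$. Their means are written $T(\pi)$ and $y_l(\pi)$. Define
$$\overline T[R]=\frac1R\sum_{r=0}^{R-1}\mathbb E\{T[r]\},\qquad \overline y_l[R]=\frac1R\sum_{r=0}^{R-1}\mathbb E\{y_l[r]\}.$$

### A. Optimization Objective

For given constants $c_1,\ldots,c_L$, the problem is:
$$\begin{aligned}\text{Minimize:}\quad&\limsup_{R\to\infty}\overline y_0[R]/\overline T[R]\\ \text{Subject to:}\quad&\limsup_{R\to\infty}\overline y_l[R]/\overline T[R]\le c_l\quad\forall l\in\{1,\ldots,L\}.\end{aligned}$$
We assume the constraints are feasible. Let $c_0$ denote the optimal value, called $ratio^{opt}$ in [1]. The controller does not know $c_0$. An algorithm is *$\epsilon$-accurate at frame $R$* if
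$$\overline y_l[R]/\overline T[R]\le c_l+\epsilon\quad\forall l\in\{0,1,\ldots,L\}.\tag{1}$$
As in [3], it has *convergence time* $R_\epsilon$ if (1) holds for all $R\ge R_\epsilon$.

For $l\in\{0,\ldots,L\}$ define $g_l[r]=y_l[r]-c_lT[r]$, with mean $g_l(\pi)$ under policy $\pi$. Write $g(\pi)=(g_1(\pi),\ldots,g_L(\pi))$. For a distribution $q$ over policies, $g_l(q)$ is the average of $g_l(\pi)$ under $q$.

### B. Boundedness Assumptions

Fix a function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, such that $\Phi(x)/x$ is non-decreasing and unbounded and $\Phi(x)/x^2$ is non-increasing. We assume that for all $\pi\in\mathcal P$ and $l\in\{1,\ldots,L\}$:
$$0<T^{min}\le T(\pi)\le T^{max},\qquad |g_0(\pi)|\le D,$$
$$\mathbb E\{|g_l[r]|\mid\pi[r]=\pi\}\le D,\qquad \mathbb E\{\Phi(|g_l[r]|)\mid\pi[r]=\pi\}\le1.\tag{2}$$
The function $\Phi$ and the finite constants $T^{min},T^{max},D$ are known.

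The assumptions of [1] imply these, with $\Phi(x)=(x/\sigma)^2$ for some $\sigma$. More generally, a suitable $\Phi$ exists whenever the $g_l[r]$ are uniformly integrable over policies. One can take $\Phi(x)=x\sum_k\min[x/x_k,1]$ with $x_k$ increasing fast enough.

Define the *sample size function*
$$n_\Phi(\delta)=\min\{n\in\{1,2,\ldots\}:\Phi(n\delta)\ge n\}.$$
If $\Phi(x)=(x/\sigma)^p$ with $1<p\le2$, then $n_\Phi(\delta)=\lceil(\sigma/\delta)^{p/(p-1)}\rceil$.

### C. Optimality of i.i.d. Algorithms and Ratio Minimization

**Lemma 1** (from [1, Lemma 1]). For every $\delta>0$ there is a distribution over policies whose mean frame size $T^*$ and mean penalties $y_l^*$ satisfy $y_l^*\le(c_l+\delta)T^*$ for all $l\in\{0,\ldots,L\}$.

In the other direction, every distribution $q$ over policies satisfies
$$\max_{0\le l\le L}g_l(q)\ge0.\tag{3}$$
Otherwise, drawing policies independently from $q$ would meet the constraints with an objective below $c_0$.

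Fix $C\ge0$. A *call* takes weights $V>0$ and $Z_1,\ldots,Z_L\ge0$. It returns a policy $\pi$ for which
$$\frac{Vy_0(\pi)+\sum_{l=1}^LZ_ly_l(\pi)}{T(\pi)}$$
is within $C$ of its infimum over $\mathcal P$. This is the $C$-additive approximation of [1]. A returned policy can be stored and reused. If the routine returns a distribution over policies, that distribution is regarded as the policy.

The ratio for a distribution over policies is a weighted average of the individual ratios. Hence, by Lemma 1, the infimum is at most $Vc_0+\sum_lZ_lc_l$. With $\lambda=Z/V$, the returned policy therefore satisfies
$$g_0(\pi)+\lambda\cdot g(\pi)\le CT^{max}/V.\tag{4}$$

## III. Optimizing Time Averages with Few Calls

We use the following standard consequence of Borell's lemma, together with the fact that affine images of log-concave distributions are log-concave.

**Lemma 2** (see [16, Theorem 2.4.6]). There is an absolute constant $b\ge1$ with this property. If $Y$ is a real affine function of a random vector with a log-concave density, then $(\mathbb E|Y|^k)^{1/k}\le bk\,\mathbb E|Y|$ for all $k\ge1$.

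The algorithm is built from *runs*. A run has an accuracy parameter $\delta\in(0,D/8]$ and uses the following values. No attempt is made to optimize constants.
$$\tau=\tfrac1{16},\qquad a=2^{-10},\qquad \eta=\frac1{32(40b^2)^2},\qquad \nu=\frac\delta D,\qquad V=1+\frac{CT^{max}}{\delta},$$
$$m=n_\Phi(a^2\delta),\qquad M=m\delta,\qquad J=\Big\lceil\frac{L+1}{\eta}\log\frac{16}{\nu^2}\Big\rceil,\qquad N=Jm.$$
Let $\mathrm{clip}(\cdot)$ denote projection onto $[-1,1]$.

**Lemma 3** (Clipping). Let $X_1,\ldots,X_m$ be an adapted sequence with $\mathbb E_i\Phi(|X_i|)\le1$, where $\mathbb E_i$ is expectation given the past before step $i$. Then $\mathbb E_i|X_i|\le2aM$, and
$$\mathbb E\max_{k\le m}\Big|\sum_{i=1}^k\big[\mathrm{clip}(X_i/M)-\mathbb E_iX_i/M\big]\Big|\le3a.$$

*Proof.* We have $\Phi(M)\ge\Phi(a^2M)/a^2\ge m/a^2$. By the monotonicity properties of $\Phi$, both $\mathrm{clip}(x/M)^2$ and $|x/M-\mathrm{clip}(x/M)|$ are at most $\Phi(|x|)/\Phi(M)$. At $x=X_i$, both therefore have conditional expectation at most $a^2/m$. This gives $\mathbb E_i|X_i|/M\le a+a^2$.

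The total bias of the sum is at most $a^2$. Its martingale part has variance at most $a^2$, and so has expected maximum absolute value at most $2a$ by Doob's inequality. $\square$

The lemma also applies up to a stopping time, by setting later terms to zero.

### A. The Learn-and-Repair Algorithm

Define
$$\mathcal X=\Big\{x\in\mathbb R^L:x\ge0,\ \sum_lx_l\le1\Big\},\qquad u(x)=1+\nu-\sum_lx_l,\qquad \psi(s)=\min[s,2s].$$
Note that $\nu\le u(x)\le2$. A point $x$ represents the candidate Lagrange multiplier $x/u(x)$.

A run lasts $2N$ frames. Its first $N$ frames are divided into blocks $t=1,\ldots,K$ of random lengths $m_t$, where $K$ is also random. Block $t$ makes one call and builds an affine function $\ell_t$ on $\mathcal X$.

- **(Policy Selection)** At the start of block $t$, let $P_t$ be the distribution on $\mathcal X$ with density proportional to $\exp\big(\eta\sum_{i<t}\psi(\ell_i(x))\big)$. Let $x_t$ be its mean, and put $u_t=u(x_t)$ and $\lambda_t=x_t/u_t$. Obtain $\pi_t$ from a call with weights $V$ and $Z=V\lambda_t$. Initialize $\ell_t(x)=\tau u(x)/u_t$.

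- **(Function Update)** Use $\pi_t$ on successive frames. After frame $r$, put $h_l[r]=\mathrm{clip}(g_l[r]/M)$ for $l\in\{1,\ldots,L\}$, and add to $\ell_t$ the function
$$f_r(x)=h[r]\cdot\big(x-u(x)\lambda_t\big).$$
End the block as soon as the standard deviation of $\ell_t$ under $P_t$ is at least $2b$. Such a block is called *full*. Also end the block if it has lasted $m$ frames, or if the run has lasted $N$ frames.

- **(Weight Selection)** After $N$ frames, choose $w\in[1,2]^K$ to minimize $\max_{x\in\mathcal X}\sum_tw_t\ell_t(x)$. This is a linear program. Put $\omega_t=2Nw_t/\sum_iw_im_i$.

- **(Repair)** On each of the next $N$ frames, independently use $\pi_t$ with probability $(\omega_t-1)m_t/N$.

The factor $2N/\sum_iw_im_i$ lies in $[1,2]$. Hence $1\le\omega_t\le4$ and $\sum_t\omega_tm_t=2N$, so the repair probabilities are valid. The *output* of the run is the distribution $q$ that gives probability $\omega_tm_t/(2N)$ to $\pi_t$.

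Now fix $\epsilon\in(0,D/T^{min}]$. The complete algorithm performs runs $j=1,2,\ldots$ with
$$\nu_j=\Big(\frac{\epsilon T^{min}}{8D}\Big)^{2^{j-1}},\qquad \delta_j=D\nu_j.$$
Let $2N_j$ and $q_j$ be the length and output of run $j$. Run 1 starts at frame $0$, and run $j\ge2$ starts at frame $R_j=\lceil2(N_1+\cdots+N_j)/\nu_j\rceil$. The runs do not overlap because $\nu_{j+1}\le\nu_j/8$. Between runs $j$ and $j+1$, policies are drawn independently from $\overline q_j=(q_1+\cdots+q_j)/j$.

**Theorem 1** (Algorithm Performance). Suppose the constraints are feasible, the assumptions of Section II-B hold, and every call returns a $C$-additive approximation. Put $\Lambda=2D/(\epsilon T^{min})$. There are absolute constants $A,c>0$ such that:

a) For all $l\in\{0,1,\ldots,L\}$ we have
$$\limsup_{R\to\infty}\overline y_l[R]/\overline T[R]\le c_l.$$
If $y_l[r]$ and $T[r]$ have $p$th absolute moments bounded uniformly over policies for some $p>1$, then also
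$$\limsup_{R\to\infty}\frac{\sum_{r=0}^{R-1}y_l[r]}{\sum_{r=0}^{R-1}T[r]}\le c_l\quad(w.p.1).$$

b) The algorithm is $\epsilon$-accurate at every frame $R\ge R_\epsilon$, where
$$R_\epsilon=2N_1\le A\,L\,n_\Phi(c\,\epsilon T^{min})\log\Lambda.$$

c) The expected number of calls is at most $AL\log\Lambda$ in the first $R_\epsilon$ frames, and at most $AL\log(R+\Lambda)$ in the first $R$ frames for every $R$. Part (b) remains true if no calls are made after run 1 and $q_1$ is used forever.

With bounded $p$th moments, $1<p\le2$, the convergence time is $O(L\epsilon^{-p/(p-1)}\log(1/\epsilon))$. The case $p=2$ is the setting of [1]. The number of calls does not depend on $\Phi$. For example, with $\Phi(x)=x\log(1+x)$ the convergence time is necessarily exponential in $1/\epsilon$ (Theorem 4), yet $O(L\log(1/\epsilon))$ calls suffice.

Unlike the bounds of [1], part (b) says nothing about frames before $R_\epsilon$. The algorithm also computes the mean and covariance of $P_t$ once per call. We treat these integrals as exact. They have dimension $L$ and do not involve the policy space.

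### B. Analysis of One Run

Each $P_t$ is log-concave because $\psi$ is concave. Let $\mu$ be the uniform distribution on $\mathcal X$. For every frame $r$ in block $t$:
$$f_r\text{ has mean }0\text{ and standard deviation at most }4b\text{ under }P_t,\tag{5}$$
$$\mathbb E\Big\{\int|f_r|\,d\mu\ \Big|\ \text{past}\Big\}\le\frac{4D}{\nu M}.\tag{6}$$
To see this, write $f_r(x)=h[r]\cdot x-(h[r]\cdot x_t)u(x)/u_t$. Both inner products lie in $[-1,1]$. The positive affine function $u(x)/u_t$ has mean $1$ under $P_t$, so its standard deviation is at most $2b$ by Lemma 2. This proves (5) with $3b$ in place of $4b$. Next, $u(x)/u_t\le2/\nu$, and each $|h_l[r]|$ has conditional mean at most $D/M$. This proves (6) with $3$ in place of $4$. The slack is used in Section IV.

Let $U=\sum_r\int|f_r|\,d\mu$, summed over the first $N$ frames of the run. By (6),
$$\mathbb E\{U\}\le\frac{4ND}{\nu M}=\frac{4J}{\nu^2}.\tag{7}$$

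**Lemma 4** (Existence of Repair Weights). On every sample path, the selected weights satisfy
$$\max_{x\in\mathcal X}\sum_{t=1}^K\omega_t\ell_t(x)\le6J+\frac{\nu^2U}2-\frac K4.$$

*Proof.* Fix a sample path and a block $t$. Write $\langle\cdot\rangle$ for integration under $P_t$. By (5), $\langle\ell_t\rangle=\tau$. The standard deviation of $\ell_t$ is initially at most $2b\tau<2b$. By (5) and the stopping rule, it is at most $6b$ when the block ends. Thus $\langle|\ell_t|\rangle\le7b$.

Lemma 2 and the inequality $k^k\le e^kk!$ give
$$\langle|\psi(\ell_t)|^k\rangle\le(14b^2k)^k\le k!\,(40b^2)^k.$$
Expanding the exponential yields
$$\log\langle e^{\eta\psi(\ell_t)}\rangle\le\eta\langle\psi(\ell_t)\rangle+\sum_{k\ge2}(40b^2\eta)^k\le\eta\Big(\langle\psi(\ell_t)\rangle+\frac1{16}\Big).\tag{8}$$

We have $\psi(s)=s-s^-$, where $s^-=\max[-s,0]$. Hence $\langle\psi(\ell_t)\rangle\le\tau$, and (8) is always at most $\eta/4$.

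If the block is full, Lemma 2 with $k=2$ gives $\langle|\ell_t-\tau|\rangle\ge1$. Since $\ell_t-\tau$ has mean zero, $\langle\ell_t^-\rangle\ge\frac12-\tau$. Then $\langle\psi(\ell_t)\rangle\le2\tau-\frac12=-\frac38$, and (8) is at most $-\eta/4$.

A block that is not full either has length $m$ or is the last block. Since $N=Jm$, there are at most $J$ such blocks. Put $\Psi=\sum_t\psi(\ell_t)$. The left-hand sides of (8) telescope, so
$$\log\int e^{\eta\Psi}d\mu\le\eta\,(J/2-K/4).\tag{9}$$

Let $x^*$ maximize $\Psi$ and put $\alpha=\nu^2/16$. The set $(1-\alpha)x^*+\alpha\mathcal X$ lies in $\mathcal X$ and has $\mu$-measure at least $\alpha^{L+1}$. Restricting the integral to this set, and using concavity of $\Psi$ and Jensen's inequality, gives
$$\log\int e^{\eta\Psi}d\mu\ge-\eta J+\eta(1-\alpha)\Psi(x^*)+\eta\alpha\int\Psi\,d\mu.$$
The initial value of each $\ell_t$ is positive, so $\int\Psi\,d\mu\ge-2U$. Combining with (9) and using $\frac12\le1-\alpha\le1$ gives
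$$\Psi(x^*)\le3J+4\alpha U-K/4.$$

Finally, $\Psi(x)=\min_{w\in[1,2]^K}\sum_tw_t\ell_t(x)$. By the minimax theorem, the weight selection program has value $\Psi(x^*)$. The vector $\omega$ is $w$ multiplied by a number in $[1,2]$, which gives the result. $\square$

**Lemma 5** (Performance of One Run). Conditioned on any history before the run,
$$\mathbb E\{K\}\le75J,\qquad \mathbb E\{g_l(q)\}\le7\delta\quad\forall l\in\{0,\ldots,L\}.$$
Further, the expected sum of $g_l[r]$ over the $2N$ frames of the run equals $2N\,\mathbb E\{g_l(q)\}$.

*Proof.* Policy $\pi_t$ is used $m_t$ times in block $t$. Given the first $N$ frames, it is used $(\omega_t-1)m_t$ times on average during repair. Since $\mathbb E\{g_l[r]\}=\mathbb E\{g_l(\pi[r])\}$, the last statement follows.

Put $G_l=\mathbb E\{g_l(q)\}$. Because $N/M=J/\delta$,
$$\mathbb E\Big\{\sum_t\omega_tm_tg_l(\pi_t)/M\Big\}=\frac{2J}\delta G_l.$$
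For $l\ge1$, let $H_{t,l}$ be the sum of $h_l[r]$ over block $t$. Define $H_{t,0}=\tau/u_t-\sum_{l\ge1}\lambda_{t,l}H_{t,l}$. Then
$$\ell_t(x)=\sum_{l=1}^Lx_lH_{t,l}+u(x)H_{t,0}.\tag{10}$$
At the origin this equals $H_{t,0}+\nu H_{t,0}$. At the $l$th unit vector it equals $H_{t,l}+\nu H_{t,0}$. Lemma 4 and (7) therefore give
$$\mathbb E\Big\{\sum_t\omega_t(H_{t,l}+\nu H_{t,0})\Big\}\le8J-\frac{\mathbb E\{K\}}4\quad\forall l\in\{0,\ldots,L\}.\tag{11}$$

We now bound the left-hand side from below. Let $\mathcal H_t$ be the history up to and including the selection of $\pi_t$. It determines $u_t$ and whether block $t$ exists. For $l\ge1$ put $\xi_{t,l}=|H_{t,l}-m_tg_l(\pi_t)/M|$. Lemma 3 gives $\mathbb E\{\xi_{t,l}|\mathcal H_t\}\le3a$. The weights $\omega_t$ depend on the entire run, but they are at most $4$, and $12a\le\frac1{16}$. Hence
$$\mathbb E\Big\{\sum_t\omega_tH_{t,l}\Big\}\ge\frac{2J}\delta G_l-\frac{\mathbb E\{K\}}{16}\quad\forall l\in\{1,\ldots,L\}.\tag{12}$$

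For the objective, (4) gives $-\lambda_t\cdot g(\pi_t)\ge g_0(\pi_t)-\delta$. With $\zeta_t=\sum_lx_{t,l}\xi_{t,l}$ we obtain
$$H_{t,0}\ge\frac{m_t(g_0(\pi_t)-\delta)}M+\frac{\tau-\zeta_t}{u_t},\qquad \zeta_t\ge0,\qquad \mathbb E\{\zeta_t|\mathcal H_t\}\le\frac\tau4.\tag{13}$$
Without a Slater condition, the factor $1/u_t$ can be as large as $1/\nu$. However, it multiplies the tolerance $\tau$ as well as the noise. We have $\omega_t(\tau-\zeta_t)/u_t\ge(\tau-4\zeta_t)/u_t$, and the latter has non-negative mean given $\mathcal H_t$. Summing over the at most $N$ blocks gives
$$\mathbb E\Big\{\sum_t\omega_tH_{t,0}\Big\}\ge\frac{2J}\delta(G_0-\delta).\tag{14}$$

Note that $\nu(G_0-\delta)\ge-2\delta$, since $G_0\ge-D$. Substituting (12) and (14) into (11) gives
$$\frac{2J}\delta(G_l-3\delta)\le8J-\frac3{16}\mathbb E\{K\}\quad\forall l\in\{0,\ldots,L\}.\tag{15}$$
In particular $G_l\le7\delta$.

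Now apply (3) to the distribution obtained by averaging $q$ over the run. It shows that $G_l\ge0$ for some $l$. For that $l$, (15) yields $\mathbb E\{K\}\le\frac{16}3\cdot14J\le75J$. $\square$

*Proof (Theorem 1).* Fix $l\in\{0,\ldots,L\}$ and $R\ge2N_1$. By Lemma 5, the first $R$ frames contribute to $\sum_r\mathbb E\{g_l[r]\}$ as follows:

- A completed run $j$ contributes at most $7\delta_j$ per frame.
- A frame between runs $j$ and $j+1$ contributes at most $7(\delta_1+\cdots+\delta_j)/j$.
- An unfinished run $j\ge2$ contributes at most $2N_jD\le\delta_jR$ in total.

Thus $\overline y_l[R]-c_l\overline T[R]\le8\delta_1=\epsilon T^{min}$, which proves (b) with $c=2^{-23}$. The same argument applies if $q_1$ is used forever.

Run $j$ makes $O(L\log(1/\nu_j))$ calls in expectation, and $\log(1/\nu_j)$ doubles with $j$. If run $j\ge2$ has started before frame $R$, then $R\ge1/\nu_j$. This proves (c).

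If $j\ge2$ and $R_j<R\le R_{j+1}$, then at most $\nu_jR$ of the first $R$ frames belong to runs. So these frames have density zero. Since $(\delta_1+\cdots+\delta_j)/j\to0$, the first claim of (a) follows.

For the second claim we use the martingale strong law [17, Theorem 2.18]: martingale differences with uniformly bounded $p$th absolute moments, for some $p>1$, have averages that converge to $0$ with probability 1. The variables $g_l(q_j)$ are bounded and have conditional means at most $7\delta_j$. Hence $\limsup_jg_l(\overline q_j)\le0$ with probability 1. Outside a set of frames of density zero, the conditional mean of $g_l[r]$ is the current $g_l(\overline q_j)$, and it is always at most $D$. Applying the strong law to $g_l[r]$ and $T[r]$ gives
$$\limsup_{R\to\infty}\frac1R\sum_{r<R}g_l[r]\le0,\qquad \liminf_{R\to\infty}\frac1R\sum_{r<R}T[r]\ge T^{min}\qquad(w.p.1).$$
These imply the claim. $\square$

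## IV. An Alternative Algorithm without Ratio Minimization

In [1], each ratio is minimized by a bisection whose steps minimize ordinary expectations. We now show that the bisection can be removed. A *linear call* takes $V>0$, $\lambda\ge0$ and $\theta\in\mathbb R$. It returns a policy for which
$$V\big[y_0(\pi)-\theta T(\pi)+\lambda\cdot g(\pi)\big]$$
is within $C$ of its infimum over $\mathcal P$.

Let $\Theta>0$ be a known bound on $|c_0|$, and put $\kappa=T^{max}/T^{min}$. The algorithm of this section uses the observed values of $y_0[r]$. We therefore assume that (2) also holds with $|y_0[r]|+4\Theta(T[r]+T^{max})$ in place of $|g_l[r]|$.

### A. The Algorithm

Take $a=2^{-10}/\kappa$ and $V=1+C/\delta$. Replace $\mathcal X$ by the $(L+1)$-dimensional polytope
$$\mathcal X'=\{(x,z):x\in\mathcal X,\ |z|\le\Theta u(x)\}.$$
Two steps change, and everything else is as in Section III-A.

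- **(Policy Selection)** Let $(x_t,z_t)$ be the mean of $P_t$. Obtain $\pi_t$ from a linear call with $\lambda_t=x_t/u_t$ and $\theta_t=z_t/u_t$. Initialize $\ell_t$ as before, and set a running total $S$ to $0$.

- **(Function Update)** Before frame $r$, set $\chi[r]=1$ if $S>0$ and $\chi[r]=0$ otherwise. After the frame, use
$$f_r(x,z)=h[r]\cdot(x-u(x)\lambda_t)+d[r]\,(z-u(x)\theta_t),\qquad d[r]=\frac1{4\Theta}\,\mathrm{clip}\Big(\frac{4\Theta(\chi[r]T^{max}-T[r])}M\Big).$$
Then add to $S$ the quantity
$$u_t\Big[\mathrm{clip}\Big(\frac{y_0[r]-\theta_tT[r]}M\Big)-\frac\delta M\Big]+x_t\cdot h[r].$$

A positive value of $S$ is evidence that $\theta_t$ is below the optimal ratio.

**Theorem 2** (Performance with Linear Calls). Under the assumptions of this section, all conclusions of Theorem 1 hold for the above algorithm, with linear calls in place of calls and $c/\kappa^2$ in place of $c$.

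*Proof.* Since $|z-u(x)\theta_t|\le4\Theta$, the new term of $f_r$ is at most $4\Theta|d[r]|\le1$ in absolute value. This bound has conditional mean at most $D/M$. The new term also has mean zero under $P_t$. So (5)–(7) hold. The proof of Lemma 4 allows dimension $L+1$ and is unchanged.

Put $\Delta=c_0-\theta_t$. At the points $(x,c_0u(x))\in\mathcal X'$, identity (10) holds with
$$H_{t,0}=\frac\tau{u_t}-\sum_{l\ge1}\lambda_{t,l}H_{t,l}+\Delta\sum_rd[r],$$
where sums over $r$ range over block $t$. Thus (11) and (12) hold. It suffices to establish (13) for a suitable $\zeta_t$.

Define $s=y_0(\pi_t)-\theta_tT(\pi_t)+\lambda_t\cdot g(\pi_t)-\delta$. Lemma 1 and the inequality $C/V\le\delta$ give
$$s\le\max[T^{min}\Delta,\,T^{max}\Delta].\tag{16}$$
Also $-\lambda_t\cdot g(\pi_t)-\Delta T(\pi_t)=g_0(\pi_t)-\delta-s$. Apply Lemma 3 to the sums of $h_l[r]$ and of $4\Theta d[r]$, noting that $\chi[r]$ is determined before frame $r$ and that $u_t|\Delta|\le4\Theta$. This gives
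$$H_{t,0}\ge\frac{m_t(g_0(\pi_t)-\delta)}M+\frac{\tau-\zeta'-E}{u_t},\qquad E=\frac{u_t}M\sum_r\big(s-\chi[r]T^{max}\Delta\big),$$
where $\zeta'\ge0$ and $\mathbb E\{\zeta'|\mathcal H_t\}\le6a$.

Let $S_i$ be the value of $S$ after $i$ frames of the block, and put $\zeta''=\max_i|S_i-iu_ts/M|$. Since $u_t+\sum_lx_{t,l}\le2$, Lemma 3 gives $\mathbb E\{\zeta''|\mathcal H_t\}\le6a$ and $u_ts/M\le4a$. We claim that $E\le\kappa\zeta''+4a$.

- Suppose $s>0$. By (16), $s\le T^{max}\Delta$, so only frames with $\chi[r]=0$ contribute positively. Let the last of them be the $i$th frame of the block. Then $S_{i-1}\le0$, so $(i-1)u_ts/M\le\zeta''$. Hence $E\le iu_ts/M\le\zeta''+4a$.
- Suppose $s\le0\le\Delta$. Then $E\le0$.
- Suppose $\Delta<0$. By (16), $s<0$ and $T^{max}|\Delta|\le\kappa|s|$. Only frames with $\chi[r]=1$ contribute positively. If there are any, let the last be the $i$th frame. There are at most $i-1$ of them, because $\chi=0$ on the first frame. Since $S_{i-1}>0$, we have $(i-1)u_t|s|/M\le\zeta''$. Hence $E\le\kappa\zeta''$.

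Take $\zeta_t=\zeta'+\kappa\zeta''+4a$. Its conditional mean is at most $16\kappa a=\tau/4$, which proves (13). $\square$

### B. Systems with Initial Information

Suppose, as in [1, Section V-C] and [2]–[4], that each frame begins by revealing an i.i.d. task description. A linear call is then answered by the following rule: observe the description and minimize the conditional expectation of $y_0-\theta T+\lambda\cdot g$. This rule does not require the distribution of the descriptions. Thus Theorem 2 applies when that distribution is unknown, and it reaches accuracy $\epsilon$ with $O(L\log(1/\epsilon))$ distinct weight vectors in expectation.

## V. Converse Bounds

In this section a *controller* is any randomized algorithm that accesses the policy space only through calls. A call returns the name of a policy. The controller can use any policy returned so far, and it observes all outcomes. It must work however the routine breaks ties.

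Call a system *slotted* if it is feasible, $T[r]=1$, $|y_0[r]|\le2$, and $c_1=\cdots=c_L=0$. All our examples are slotted and have an exact routine, so $C=0$. Both types of call then take a vector $\lambda\ge0$ and return a policy that minimizes the *score* $y_0(\pi)+\lambda\cdot g(\pi)$.

**Theorem 3** (Number of Calls). Let $\epsilon\le1/(576L)$. Suppose a controller is $\epsilon$-accurate at frame $R$ on all slotted systems with deterministic penalties in $[-1,1]$. Then on one of them its expected number of calls in the first $R$ frames is at least
$$\frac{3L}8\Big\lfloor\log_{16}\frac1{36L\epsilon}\Big\rfloor.$$

*Proof.* See Appendix A. $\square$

For $\epsilon\le(36L)^{-2}$ this is $\Omega(L\log(1/\epsilon))$, however large $R$ is. In that range, the call count for accuracy $\epsilon$ in Theorems 1 and 2 is optimal up to an absolute constant.

The next bound uses the standard two-point argument and allows any number of calls.

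**Theorem 4** (Convergence Time). Let $\epsilon\le1/8$ and suppose $n=n_\Phi(8\epsilon)-1\ge2$. If a controller is $\epsilon$-accurate at frame $R$ on all slotted systems that satisfy Section II-B with $D=1$, then
$$R\ge\frac n2\log\frac3{4\epsilon}.$$

*Proof.* Let all penalties other than $y_0,y_1$ be zero. System 1 has two deterministic policies, with $(y_0,y_1)=(0,4\epsilon)$ and $(y_0,y_1)=(1,0)$. System 0 is the same, except that on each frame, independently with probability $1/n$, the amount $4\epsilon n$ is subtracted from $y_1$. Both systems satisfy $\mathbb E|y_1|\le8\epsilon$ and
$$\mathbb E\Phi(|y_1|)\le\Phi(4\epsilon)+\frac{\Phi(4\epsilon n)}n\le\frac{\Phi(8\epsilon)}2+\frac{\Phi(8\epsilon n)}{2n}\le1.$$
The difference of the two scores is the same in both systems, so calls can be answered identically.

The expected fraction of frames that use the second policy must be at least $3/4$ in System 1, to meet the constraint within $\epsilon$. It must be at most $\epsilon$ in System 0, where $c_0=0$. With probability $(1-1/n)^R\ge e^{-2R/n}$ no subtraction occurs, and then System 0 behaves as System 1. Hence $\epsilon\ge\frac34e^{-2R/n}$. $\square$

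For fixed $L$ this matches Theorem 1(b) up to a constant factor and a constant rescaling of $\epsilon$. For bounded $p$th moments, both bounds are $\Theta(\epsilon^{-p/(p-1)}\log(1/\epsilon))$. Thus one algorithm is order-optimal in calls and frames simultaneously. Letting $n\to\infty$ in the example shows that a first moment bound alone permits no finite convergence time.

It remains to explain the factor $L$ in Theorem 1(b).

**Theorem 5** (Tradeoff between Calls and Frames). Fix $p\in(1,2]$ and an integer $n\ge8$. Let $L\ge144n^4$ and $\epsilon\le1/(240n^2L)$. Suppose that, on every slotted system with $\mathbb E|y_l|^p\le1$ for all policies and all $l\ge1$, a controller is $\epsilon$-accurate at frame $R$ and makes at most $nL/(64\log_2(2L))$ calls in expectation in the first $R$ frames. Then
$$R\ge\frac L{32}\,(240n^2\epsilon)^{-p/(p-1)}.$$

*Proof.* See Appendix B. $\square$

For example, fix $\gamma\ge2$, take $\epsilon=L^{-\gamma}$, and let $L$ grow. Every controller with $L(\log L)^{O(1)}$ calls then needs $L\epsilon^{-p/(p-1)}/(\log L)^{O(1)}$ frames. This matches Theorem 1 up to logarithmic factors.

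## VI. Conclusion

Constrained time averages in a renewal system can be optimized to accuracy $\epsilon$ with $\Theta(L\log(1/\epsilon))$ optimizations over the policy space. For a fixed number of constraints, this saving costs nothing in the order of the worst-case convergence time. The method requires uniform integrability and no Slater condition, and it works with either ratio minimizations or ordinary ones. We have not determined the exact tradeoff between calls and frames when the number of calls is polynomially larger than $L$.

## Appendix A — Proof of Theorem 3

Both appendices hide one good policy, as in the following lemma.

**Lemma 6.** Suppose a slotted system has a policy $\pi^\circ$ whose penalties are all zero. Suppose there is a vector $\lambda^\circ\ge0$, with $\|\lambda^\circ\|_1\le2$, at which every other policy has score at least $12\epsilon$. Then a controller that is $\epsilon$-accurate at frame $R$ obtains $\pi^\circ$ within the first $R$ frames with probability at least $3/4$.

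*Proof.* All scores at $\lambda^\circ$ are non-negative and $\pi^\circ$ is feasible, so $c_0=0$. By (1), the expected average score at $\lambda^\circ$ of the policies used is at most $3\epsilon$. It is also at least $12\epsilon$ times the probability that $\pi^\circ$ is not obtained. $\square$

Let $k=\lfloor\log_{16}(1/(36L\epsilon))\rfloor$. Draw independent uniform signs $s_{ij}$ for $1\le i\le L$ and $1\le j\le k$. Put $v_{ij}=\frac12+\sum_{e=1}^js_{ie}4^{-e}$, with $v_{i0}=\frac12$. Besides $\pi^\circ$, the system has a deterministic policy $(i,j)$ for each sign. Its penalties are the coefficients of the score
$$\frac{4^{-j}}L\Big[s_{ij}(L\lambda_i-v_{i,j-1})-\frac{4^{-j}}3\Big].$$
Take $\lambda_i^\circ=v_{ik}/L\in(0,1/L)$. Since $s_{ij}(v_{ik}-v_{i,j-1})\ge\frac234^{-j}$, the score at $\lambda^\circ$ is at least $16^{-j}/(3L)\ge12\epsilon$. So Lemma 6 applies.

Fix $\lambda$ and the signs $s_{i1},\ldots,s_{i,j-1}$. The smaller of the two possible scores of policy $(i,j)$ is
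$$W_{ij}=-\frac{4^{-j}}L\Big[|L\lambda_i-v_{i,j-1}|+\frac{4^{-j}}3\Big]<0.$$
For $j'>j$ we have $|v_{i,j'-1}-v_{i,j-1}|+4^{-j'}/3\le\frac434^{-j}$ and $4^{-j'}\le4^{-j}/4$. Hence policy $(i,j')$ has score at least $W_{ij}$, whatever the remaining signs are.

The routine reads the signs for each $i$ in order, and only when needed. It remembers them between calls. On a call with weights $\lambda$, it repeats the following steps while unread signs remain:

1. Among the first unread signs $(i,j)$ of the different coordinates $i$, select one with the smallest $W_{ij}$.
2. If a policy whose sign has been read has score at most $W_{ij}$, return the best such policy.
3. Otherwise read $s_{ij}$. If policy $(i,j)$ has score $W_{ij}$, return it.

Once all signs have been read, it returns any minimizer. By the previous paragraph, every answer is an exact minimizer.

Everything the controller sees depends only on signs already read. Therefore each reading ends the current call with conditional probability at least $1/2$. The expected number of readings is thus at most twice the expected number of calls. Policy $\pi^\circ$ is returned only after all $Lk$ signs are read. By Lemma 6, the expected number of calls, averaged over the signs, is at least $3Lk/8$. Some choice of signs attains this average. $\square$

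## Appendix B — Proof of Theorem 5

The notation here is local to this appendix. Put
$$k=\lfloor L/2\rfloor,\quad d=\lceil L/2\rceil,\quad \mu=12\epsilon,\quad \Delta=\frac1{2n^2},\quad \alpha=\frac{10\mu}\Delta=240n^2\epsilon,\quad \rho=\alpha^{p/(p-1)}.$$
Then $\alpha\le1/L$ and $k\ge72n^4$. Suppose for contradiction that $R<L/(32\rho)$. Only the first $R$ frames are considered.

### A. The Random System

Write $\lambda=(v,z)\in\mathbb R^k\times\mathbb R^d$. Draw $i_1,\ldots,i_n$ independently and uniformly from $\{1,\ldots,k\}$. Independently draw a $d\times k$ matrix of fair $0/1$ entries, with rows $B_1,\ldots,B_d$. The policies and their scores are:

- A *cap* policy, with score $2-\|v\|_1$.
- *Row* policies $(i,\pm)$ for $1\le i\le d$, with scores $\mu\pm(z_i-\alpha B_i\cdot v)$.
- *Chain* policies $j\in\{1,\ldots,n+1\}$, with scores $2n\mu v_{i_j}-\mu(n+1-j)/n$. Here $v_{i_{n+1}}$ means $0$, so chain policy $n+1$ is $\pi^\circ$.

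Ties are broken in the order listed, with the chain policies in increasing order.

All penalties are deterministic, with one exception. Each frame has an independent coin that fires with probability $\rho$. Under policy $(i,\pm)$, the vector $(y_1,\ldots,y_k)$ equals $\mp\alpha B_i/\rho$ if the coin fires and equals $0$ otherwise. The moment condition holds because $\alpha^p\rho^{1-p}=1$ and $2n\mu\le1$.

Let $v^\circ$ be the average of the unit vectors with indices $i_1,\ldots,i_n$, and let $z_i^\circ=\alpha B_i\cdot v^\circ$. Then $\|\lambda^\circ\|_1\le1+d\alpha\le2$. Every policy other than $\pi^\circ$ has score at least $\mu$ at $\lambda^\circ$. By Lemma 6, the controller obtains $\pi^\circ$ with probability at least $3/4$.

Chain scores are never below $-\mu$. So a call that returns a chain policy satisfies
$$\|v\|_1\le3,\qquad |z_i-\alpha B_i\cdot v|\le2\mu\quad\forall i.\tag{17}$$
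Comparing chain policies $j$ and $j+1$ shows that a call that returns $j+1$ satisfies
$$v_{i_j}-v_{i_{j+1}}\ge\Delta.\tag{18}$$

### B. The Chain Is Discovered in Order

Let $t_j$ be the first call that returns a chain policy with index at least $j$. Let $\mathcal E_j$ be the experiment with the same matrix, coins and controller randomness, but with all chain policies above $j$ deleted. It is independent of $i_{j+1},\ldots,i_n$. Fix $j\le n$.

In $\mathcal E_{j-1}$, let $t'$ be the first call, if any, at which all available scores exceed $-\mu(n-j)/n$. The cap policy ensures that $\|v\|_1\le3$ at this call. By Markov's inequality, the probability that $t'$ exists and has $v_{i_j}\ge\Delta$ is at most $3/(k\Delta)$.

Outside this event, call $t_j$ returns exactly $j$ whenever it exists. Indeed, the true experiment agrees with $\mathcal E_{j-1}$ up to and including the weights of call $t_j$. A chain policy above $j$ has score at least $-\mu(n-j)/n$. If $t_j$ returned such a policy, the tie rule would force $t'\le t_j$. But at $t'$, policy $j$ has score below $-\mu(n-j)/n$ and is the unique minimizer. This is a contradiction.

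In $\mathcal E_j$, consider the first call, if any, that returns $j$. By (17) and Markov's inequality, the probability that it exists and has $\sum_{e>j}v_{i_e}>\Delta/2$ is at most $6n/(k\Delta)$. This call coincides with $t_j$ whenever $t_j$ returns $j$.

Summed over $j\le n$, these exceptional events have probability at most $9n^2/(k\Delta)=18n^4/k\le1/4$. Suppose none occurs and $\pi^\circ$ is obtained. For $1\le j\le n$, let $(v^j,z^j)$ be the weights of call $t_{j+1}$. They satisfy (17), and by (18),
$$v^j_{i_j}-\sum_{e=j+1}^nv^j_{i_e}\ge\Delta/2\quad\forall j\in\{1,\ldots,n\}.\tag{19}$$

### C. Counting Transcripts

Fix any $n$ non-negative weight vectors $(v^j,z^j)$ that satisfy (19). This forces $i_1,\ldots,i_n$ to be distinct. We claim that an independent uniform row $B_i$ satisfies (17) for all $n$ vectors with probability at most $2^{-n}$.

To see this, fix the entries of the row outside $i_1,\ldots,i_n$. Suppose two patterns on these $n$ positions first differ at $i_j$. By (19), their values of $\alpha B_i\cdot v^j$ differ by at least $\alpha\Delta/2=5\mu$. They cannot both be within $2\mu$ of $z_i^j$. So at most one pattern is possible, which proves the claim.

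Put $Q=nd/(4\log_2(2L))$. By Markov's inequality, more than $Q$ calls are made with probability at most $1/8$. More than $d/2$ coins fire with probability at most $2\rho R/d\le1/8$. If at most $d/2$ coins fire, the outcomes reveal at most $d/2$ rows.

Now condition on $i_1,\ldots,i_n$, the coins, and the controller's randomness. Fix a list of at most $Q$ policy names that ends at its first occurrence of $\pi^\circ$. Also fix a set $I$ of at most $d/2$ rows. Simulate the controller with this list as the answers to its calls, and abandon the simulation if an outcome requires a row outside $I$.

The simulated weights depend on the matrix only through the rows in $I$. By the claim, the probability that they satisfy (19), and also satisfy (17) for every row outside $I$, is at most $2^{-nd/2}$.

There are at most $2L$ policy names, hence at most $(2L)^Q=2^{nd/4}$ lists. There are at most $2^d$ sets $I$. If $\pi^\circ$ is obtained and none of the exceptional events occurs, the true experiment agrees with one of these simulations and satisfies (17) and (19). Therefore
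$$\Pr[\pi^\circ\text{ is obtained}]\le\frac14+\frac18+\frac18+2^{d-nd/4}\le\frac12+2^{-d}<\frac34.$$
This contradicts Lemma 6. $\square$
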